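# Pseudorandom Walks and Deterministic Subexponential Volume Approximation for Polytopes with Polynomially Many Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that approximates, within a factor $1\pm\epsilon$, the volume of a full-dimensional polytope $K\subset\mathbb R^n$ given by $m$ rational inequalities. When $m$ and $1/\epsilon$ are polynomial in $n$, it runs in time $2^{n^{4/5+o(1)}}$ times a polynomial in the input length. For every $m$ and every fixed $\epsilon$, we also obtain a factor $(1+\epsilon)^n$ in deterministic quasi-polynomial time. Both results are impossible for convex bodies given by a membership oracle. The proof has two parts. The first is a pseudorandom generator for a Langevin walk among softened constraints, whose seed length depends only polylogarithmically on the dimension and the number of steps. The second is geometric. If $K$ has polynomially many facets and contains a unit ball, and $1/n\le\delta\le1$, then a typical point of $K$ is the center of an inscribed ball of radius $\delta$ and codimension at most $\delta n^{1+o(1)}$. The algorithm enumerates the few remaining directions and walks in the others.

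## 1 Introduction

The polynomial time algorithms for the volume of a convex body, beginning with that of Dyer, Frieze and Kannan [11], run random walks. Kannan and Narayanan [23] showed that a walk on a polytope gains something by reading the inequalities: their Dikin walk is affine invariant and needs no rounding. They also contrasted the polynomial guarantee of their walk for linear programming with the lack of one for its deterministic counterpart. We ask whether, for computing volume, the inequalities can take the place of the randomness itself. Our algorithm has the following features.

1. It uses no random bits, and its error is relative.
2. It makes no assumption of sparsity, symmetry or nondegeneracy.
3. For polynomially many inequalities and inverse polynomial error, it is subexponential in the dimension.

Computing the volume of a polytope exactly is #P-hard [10]. For a body given by a membership oracle, a deterministic algorithm needs $2^{\Omega(n)}$ queries even to reach a factor $1.1^n$, by the results of Elekes [12] and Bárány and Füredi [1]. In that model, Dadush and Vempala [7] reach a factor $(1+\epsilon)^n$ for symmetric bodies in time $(1/\epsilon)^{O(n)}$.

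These lower bounds do not apply to explicit polytopes. Barvinok and Rudelson [2] obtain a factor $2^{O(m-n)}$ in deterministic polynomial time from the analytic center. Deterministic $(1\pm\epsilon)$-approximations are known for special families, such as truncated relaxations of the independent set polytope of a graph of bounded degree [3, 13]. Pseudorandom generators for polytopes [5, 15] approximate Gaussian measure with *additive* error, and their seed lengths are polynomial in $1/\epsilon$. The recent faster polytope samplers [6, 14] are randomized. For general polytopes, we know of no earlier deterministic algorithm that reaches a factor $(1+\epsilon)^n$ in time $2^{o(n)}$, even when $m=O(n)$.

Throughout, polytopes are bounded and full-dimensional, $0<\epsilon\le 1/2$, $L$ is the bit length of the input, and
$$\Lambda:=\ln(mn/\epsilon).$$
Implied constants are universal. Our main result is the following.

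**Theorem 1.** *There is a deterministic algorithm that, given $\epsilon$ and a polytope $K\subset\mathbb R^n$ defined by $m$ rational inequalities, outputs a number between $(1-\epsilon)\operatorname{vol}K$ and $(1+\epsilon)\operatorname{vol}K$ in time*
$$\operatorname{poly}(L)\cdot\exp\left(n^{4/5}e^{O(\sqrt{\Lambda\ln\Lambda})}\right).$$
*If $m$ and $1/\epsilon$ are polynomial in $n$, this is $\operatorname{poly}(L)\cdot 2^{n^{4/5+o(1)}}$.*

### 1.0.1 Running times

The algorithm enumerates about $k$ directions, at a cost of about $e^k$. It integrates over the others at a cost of about $e^{(n/k)^4}$. These balance at $k=n^{4/5}$. Omitting the enumeration gives a faster, coarser algorithm.

**Theorem 2.** *For $K$ as above and any integer $1\le k\le n$, the volume can be approximated deterministically within a factor $m^{O(k)}$ in time $\operatorname{poly}(L)\exp(O((n/k)^4\log^8m))$. In particular, a factor $(1+\epsilon)^n$ takes time $\operatorname{poly}(L)\exp(O(\epsilon^{-4}\log^{12}m))$.*

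We do not obtain a deterministic polynomial time approximation scheme.

### 1.1 Applications and ingredients

#### 1.1.1 Linear extensions and lattice points

Counting the linear extensions of an $n$-element partial order is #P-complete [4], and dynamic programming does it in time $2^n\operatorname{poly}(n)$. The count equals $n!$ times the volume of the order polytope [29], which has $O(n^2)$ facets. Theorem 1 therefore approximates it deterministically, for every partial order, with relative error $1/\operatorname{poly}(n)$ in time $2^{n^{4/5+o(1)}}$.

Theorem 1 also approximately counts the lattice points of any polytope $K$ that contains a ball of radius $n^{3/2}/\epsilon$. Indeed, the union of the unit cubes around these points lies between the dilates of $K$ by $1\pm\epsilon/(2n)$ about the center of the ball.

#### 1.1.2 Integrals with soft constraints

The first ingredient treats integrals in which each halfspace is replaced by a logistic function. These are also the marginal likelihoods of logistic regression with a Gaussian prior.

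**Theorem 3.** *Let $a_1,\dots,a_m\in\mathbb Q^n$ have Euclidean length at most $\beta$, where $\beta\ge1$, and let $b_1,\dots,b_m\in\mathbb Q$. Put $N=\max(m,n,\beta,1/\epsilon,\max_i|b_i|)$ and*
$$Z=\int_{\mathbb R^n}e^{-|x|^2/2}\prod_{i=1}^m\left(1+e^{a_i^Tx+b_i}\right)^{-1}dx.$$
*Then $\ln Z$ can be computed deterministically, with additive error $\epsilon$, in time $\operatorname{poly}(L)\exp(O(\beta^2\log^6N))$.*

Only the lengths of the individual $a_i$ are restricted. They may be repeated, and the condition number of the potential may be as large as a polynomial in $N$.

Our generator is a normalized sum of Gaussian vectors with limited independence, analyzed by replacing one summand at a time. This scheme comes from work on polynomial threshold functions by Kane [21, 22], O'Donnell, Servedio and Tan [26], and Kelley and Meka [19]. What we add is a proof that it fools a long random walk.

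#### 1.1.3 Inscribed ellipsoids

Exact volume can be computed by triangulation in time $m^{O(n)}\operatorname{poly}(L)$. In Theorems 1 and 2 we may therefore assume that $n$ exceeds a universal constant. Let $B$ be the Euclidean unit ball.

**Fact 1.** *In polynomial time one can find a rational affine change of coordinates after which $K=\{x:a_i^Tx\le1,\ i\le m\}$, $|a_i|\le1$ and $K\subset 2nB$, together with rational weights $c_i\ge0$ such that*
$$\sum_i c_i=n,\qquad \sum_ic_ia_i=0,\qquad\Big\|\sum_ic_ia_ia_i^T-I\Big\|\le\frac1{2n}.$$

*Proof.* Suppose the largest inscribed ellipsoid is $B$. John's theorem [18] gives $K\subset nB$ and such weights, supported on unit normals, with zero on the right of the last inequality.

By [20], we can compute an inscribed ellipsoid having at least $1-\alpha$ times the largest volume. Write it as $v+TB$ with $T\succ0$, so that $|Ta_i|+a_i^Tv\le1$. Summing with weights $c_i$ gives $\operatorname{tr}T\le n$. Together with $\det T\ge1-\alpha$, this gives $\|T-I\|=O(\sqrt\alpha)$. Hence $a_i^Tv\le O(\sqrt\alpha)$ whenever $c_i>0$. These constraints alone define a subset of $nB$, so $|v|=O(n\sqrt\alpha)$.

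Take $\alpha=n^{-8}$ and map the computed ellipsoid to $B$. Up to a rotation, the new normals are $Ta_i/(1-a_i^Tv)$. The weights $c_i(1-a_i^Tv)$ satisfy both equations exactly, and the matrix condition with entrywise error at most $1/(2n^2)$. A linear program finds weights with these properties. □

Write $s_i(x)=1-a_i^Tx$. For a set $S$ of indices, let $P_S$ be the orthogonal projection onto $\{a_i:i\in S\}^\perp$, and let $d_i(S)=|P_Sa_i|$.

The Dikin walk uses the fact that a point close to the boundary is still the center of a useful inscribed ellipsoid. Our second ingredient measures how large such an ellipsoid can be at a typical point.

**Theorem 4.** *Let $n$ exceed a universal constant, and let $K=\{x:a_i^Tx\le1,\ i\le m\}$ be a polytope with $|a_i|\le1$. Let $1/n\le\delta\le1$ and $\eta=\epsilon/(2n)$. There is $k^*=\delta n\,e^{O(\sqrt{\Lambda\ln\Lambda})}$ such that every $x\in K$, outside a set of volume at most $\epsilon\operatorname{vol}K$, has $\min_is_i(x)\ge\eta$ and satisfies the following.*

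1. *For some $S$ with $|S|\le k^*$, we have $s_i(x)\ge\delta d_i(S)$ for all $i$. Equivalently, $x+\delta P_SB\subset K$.*
2. *If $s_{i_l}(x)\le\frac\delta2d_{i_l}(\{i_1,\dots,i_{l-1}\})$ for $l=1,\dots,t$, then $t\le k^*$.*

The cube $[-1,1]^n$ shows that the factor $\delta n$ is needed. Part 2 bounds the depth of a decision tree, and plays a role like that of Håstad's switching lemma [16].

## 2 A pseudorandom walk with soft constraints

### 2.1 Preliminaries

This section uses the data of Theorem 3. Let
$$g(z)=\frac1{1+e^{-z}},\qquad V(x)=\frac{|x|^2}2+\sum_i\ln\left(1+e^{a_i^Tx+b_i}\right),$$
and let $\pi$ have density $e^{-V}/Z$. Then $I\preccurlyeq\nabla^2V\preccurlyeq\kappa I$ with $\kappa=1+m\beta^2$. Fix a step size $h\le1/\kappa$ and a number of steps $T$. The walk starts at $x_0=0$ and is driven by $\xi=(\xi_0,\dots,\xi_{T-1})\in\mathbb R^D$, where $D=nT$. Step $t$ is as follows.

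---

1. Compute $z_{it}=a_i^Tx_t+b_i$ for every $i$.
2. Move to
$$x_{t+1}=(1-h)x_t-h\sum_ig(z_{it})a_i+\sqrt{2h}\,\xi_t.\tag{1}$$

---

We regard $x_t$ and $z_{it}$, for $t\le T$, as functions of $\xi$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and let $\|\cdot\|_q$ be the $L^q(\gamma)$ norm. Tensors carry the Hilbert–Schmidt norm $|\cdot|$.

**Theorem 5** (Pisier [28, Theorem 2.2]). *If $f$ is a smooth map from $\mathbb R^D$ to a Euclidean space, with $f$ and $\nabla f$ of polynomial growth, then for $q\ge2$,*
$$\|f-\mathbb Ef\|_q\le2\sqrt q\,\|\nabla f\|_q.$$

Pisier's bound is $\frac\pi2(\mathbb E|\nabla f(G)G'|^q)^{1/q}$ for independent standard Gaussians $G,G'$. The form above follows from $(\mathbb E|AG'|^q)^{1/q}\le\sqrt q\,|A|$.

#### 2.1.1 Implementation of a step

The map $x\mapsto x-h\nabla V(x)$ is 1-Lipschitz, so rounding errors in (1) at most add up. We will take $T$ and $1/h$ to be $N^{O(1)}$, and then $O(\log N)$ bits of precision suffice.

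### 2.2 Replacing a small part of the noise

The main lemma of this section says that the walk barely notices when a small Gaussian part of its noise is replaced by anything with the same low moments.

**Lemma 1.** *Let $r\ge1$ be an integer, $q=2r+2$ and $0<\theta\le1/(36\beta q^{3/2})$. Let $\mu$ be a distribution on $\mathbb R^D$ whose moments of degree at most $rq$ are those of $\gamma$. For every $\xi'\in\mathbb R^D$ and every $i$,*
$$\left|\mathbb E_{y\sim\mu}\,g(z_{iT}(\xi'+\theta y))-\mathbb E_{y\sim\gamma}\,g(z_{iT}(\xi'+\theta y))\right|\le(T+1)2^{1-r}.$$

*Proof.* Regard everything as a function of $y$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto polynomials of degree at most $r$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. We show that the polynomials $\Pi x_t$ nearly satisfy (1) under $\mu$.

Let $z$ be any one of the $z_{it}$, and let $f$ be $z$ or $g(z)$. By Lemma 4 below, $|\nabla^jf|\le j!(9\beta\theta)^j$ everywhere, for all $j\ge1$. Gaussian integration by parts gives $\mathbb E_\gamma\nabla^j(f-\Pi f)=0$ for $0\le j\le r$. Applying Theorem 5 a total of $r+1$ times,
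$$\|f-\Pi f\|_q\le(2\sqrt q)^{r+1}(r+1)!\,(9\beta\theta)^{r+1}\le4^{-r-1}.\tag{2}$$
Put $\bar z=\mathbb E_\gamma z$. Theorem 5 also gives $\|z-\bar z\|_q\le1/4$, so $\|\Pi z-\bar z\|_q\le1/2$.

Let $Q$ be the Taylor polynomial of $g$ at $\bar z$ of degree $r$. By Lemma 2, $|g(s)-Q(s)|\le|s-\bar z|^{r+1}$ for every real $s$. The polynomial $(\Pi z-\bar z)^q$ has degree at most $rq$, and so has the same mean under $\mu$ and $\gamma$. Therefore
$$\|g(\Pi z)-Q(\Pi z)\|_2\le2^{-r-1},\qquad\|g(\Pi z)-Q(\Pi z)\|_\mu\le2^{-r-1}.\tag{3}$$
The polynomial $(Q(\Pi z)-\Pi g(z))^2$ has degree at most $2r^2\le rq$. Since $g$ is 1-Lipschitz, (2) and (3) give
$$\|Q(\Pi z)-\Pi g(z)\|_\mu=\|Q(\Pi z)-\Pi g(z)\|_2\le2^{-r-1}+2\cdot4^{-r-1}\le2^{-r}.$$
Combining this with (3),
$$\|g(\Pi z)-\Pi g(z)\|_\mu\le2^{1-r}.\tag{4}$$

Now apply $\Pi$ to (1). Since $\Pi z_{it}=a_i^T\Pi x_t+b_i$,
$$\Pi x_{t+1}=\Pi x_t-h\nabla V(\Pi x_t)+\sqrt{2h}(\xi'_t+\theta y_t)+h\sum_i\big(g(\Pi z_{it})-\Pi g(z_{it})\big)a_i.$$
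The map $x\mapsto x-h\nabla V(x)$ is 1-Lipschitz, so (4) gives $\|x_T-\Pi x_T\|_\mu\le Thm\beta2^{1-r}$. As $hm\beta^2\le1$, we get $\|z_{iT}-\Pi z_{iT}\|_\mu\le T2^{1-r}$. Using (4) once more,
$$\|g(z_{iT})-\Pi g(z_{iT})\|_\mu\le(T+1)2^{1-r}.$$
Finally, $\mathbb E_\mu\Pi g(z_{iT})=\mathbb E_\gamma\Pi g(z_{iT})=\mathbb E_\gamma g(z_{iT})$. □

**Lemma 2.** *For $p\ge1$, $|g^{(p)}|\le p!\,g'\le p!/4$.*

*Proof.* We have $g'=g(1-g)$. By induction, $g^{(p)}$ is a signed sum of $p!$ terms $g^a(1-g)^b$ with $a,b\ge1$ and $a+b=p+1$. Each is at most $g'$. □

**Lemma 3.** *Let $w_{it}\in[0,1]$ and $H_t=I+\sum_iw_{it}a_ia_i^T$. Suppose that $\zeta_0=0$ and, for $0\le t<T$,*
$$\zeta_{t+1}=(I-hH_t)\zeta_t+\sqrt h\,u_t-h\sum_iw_{it}\phi_{it}a_i.$$
*Then $\max_{t\le T}|\zeta_t|^2$ and $\sum_{i,\,t<T}hw_{it}(a_i^T\zeta_t)^2$ are both at most $\sum_t|u_t|^2+\sum_{i,t}hw_{it}\phi_{it}^2$.*

*Proof.* The matrix
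$$U=\left[(I-hH_t)^{1/2},\ \sqrt h\,I,\ \sqrt{hw_{1t}}\,a_1,\dots,\sqrt{hw_{mt}}\,a_m\right]$$
satisfies $UU^T=I$. It maps the vector $\big((I-hH_t)^{1/2}\zeta_t,\ u_t,\ (-\sqrt{hw_{it}}\,\phi_{it})_i\big)$ to $\zeta_{t+1}$. Hence
$$|\zeta_{t+1}|^2+h\zeta_t^TH_t\zeta_t\le|\zeta_t|^2+|u_t|^2+\sum_ihw_{it}\phi_{it}^2.$$
Sum over $t$. □

The next bound does not depend on $m$, $n$ or $T$.

**Lemma 4.** *At every $\xi$, for all $i$, $t\le T$ and $j\ge1$, both $|\nabla^jz_{it}|$ and $|\nabla^j(g(z_{it}))|$ are at most $j!(9\beta)^j$.*

*Proof.* Fix $\xi$. Put $w_{it}=g'(z_{it})$ and $\alpha^p_{it}=g^{(p)}(z_{it})/(p!\,w_{it})$, so that $|\alpha^p_{it}|\le1$ by Lemma 2.

Define linear maps $X^j_t:(\mathbb R^D)^{\otimes j}\to\mathbb R^n$ and functionals $Y^j_{it}=a_i^TX^j_t$ as follows. Set $X^j_0=0$ and
$$X^1_{t+1}y=(I-hH_t)X^1_ty+\sqrt{2h}\,y_t.$$
For $j\ge2$, set
$$X^j_{t+1}=(I-hH_t)X^j_t-h\sum_iw_{it}a_i\Phi^j_{it},\qquad\Phi^j_{it}=\sum_{p\ge2}\alpha^p_{it}\sum_{j_1+\dots+j_p=j}Y^{j_1}_{it}\otimes\dots\otimes Y^{j_p}_{it},$$
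where all $j_l\ge1$. Expanding (1) shows that $X^j_ty^{\otimes j}$ is the term of degree $j$ in the Taylor expansion of $x_t(\xi+y)$.

Let $\nu_1=1$ and $\nu_j=\sum_{p\ge2}\sum_{j_1+\dots+j_p=j}\nu_{j_1}\cdots\nu_{j_p}$. Put $A_j=\nu_j(\sqrt2\beta)^j/\beta$. We claim that for every tensor $\tau$,
$$\max_t|X^j_t\tau|\le A_j|\tau|,\qquad\Big(\sum_{i,\,t<T}hw_{it}(Y^j_{it}\tau)^2\Big)^{1/2}\le A_j|\tau|.\tag{5}$$
The first inequality implies $|Y^j_{it}|\le\beta A_j$.

For $j=1$, (5) is Lemma 3. Assume it for all degrees below $j$, and consider one product $Y^{j_1}_{it}\otimes Y'_{it}$ in $\Phi^j_{it}$. Here $|Y'_{it}|\le\prod_{l\ge2}\beta A_{j_l}$. Write $\tau=\sum_s\tau_s\otimes f_s$ with the $f_s$ orthonormal. By Cauchy–Schwarz,
$$\big((Y^{j_1}_{it}\otimes Y'_{it})\tau\big)^2\le|Y'_{it}|^2\sum_s(Y^{j_1}_{it}\tau_s)^2.$$
Sum with weights $hw_{it}$ and use the second inequality of (5) in degree $j_1$. The weighted norm of this product is at most
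$$A_{j_1}\prod_{l\ge2}(\beta A_{j_l})\,|\tau|=\nu_{j_1}\cdots\nu_{j_p}\frac{(\sqrt2\beta)^j}\beta|\tau|.$$
The triangle inequality gives $\big(\sum hw_{it}(\Phi^j_{it}\tau)^2\big)^{1/2}\le A_j|\tau|$. Lemma 3 now yields (5) in degree $j$.

The partial sums $E_J=\sum_{j\le J}\nu_j6^{-j}$ satisfy $E_{J+1}\le\frac16+E_J^2/(1-E_J)$. By induction they are at most $1/4$, so $\nu_j\le6^j$ and $\beta A_j\le(9\beta)^j$.

The tensor $\nabla^jz_{it}/j!$ is the symmetrization of $Y^j_{it}$. The tensor $\nabla^j(g(z_{it}))/j!$ is the symmetrization of $w_{it}(Y^j_{it}+\Phi^j_{it})$, where $\Phi^1_{it}=0$. Since $|\Phi^j_{it}|\le\beta A_j$ and $w_{it}\le1/4$, both have norm at most $\beta A_j$. □

### 2.3 The generator and the integral

Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Theorem 6** (Dalalyan–Karagulyan [8, Theorem 1]). *Suppose $I\preccurlyeq\nabla^2V\preccurlyeq\kappa I$ and $h\le2/(1+\kappa)$. If $x_{t+1}=x_t-h\nabla V(x_t)+\sqrt{2h}\,\xi_t$ with independent standard Gaussian $\xi_t$, then*
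$$\mathcal W_2(x_T,\pi)\le(1-h)^T\mathcal W_2(x_0,\pi)+1.65\,\kappa\sqrt{hn}.$$

*Proof of Theorem 3.* We first compute $\mathbb E_\pi g(a_i^Tx+b_i)$ with error $O(N^{-C})$, for any fixed $C$. Strong convexity gives $\mathcal W_2(0,\pi)\le m\beta+\sqrt n$. By Theorem 6, we can choose $T$ and $1/h$ to be $N^{O(1)}$ so that $\mathbb E_\gamma g(z_{iT})$ is accurate enough.

Take $1/\theta=\lceil36\beta q^{3/2}\rceil$ and $\ell=\theta^{-2}$, and let
$$\xi=\theta(y^1+\dots+y^\ell)$$
with independent summands. If each has law $\gamma$, so does $\xi$. Replace them one at a time by vectors of law $\mu$, conditioning on the others. By Lemma 1, the total change in $\mathbb E g(z_{iT})$ is at most $\ell(T+1)2^{1-r}$. This is at most $N^{-C}$ for some $r=O(\log N)$.

To construct $\mu$, evaluate a random polynomial of degree less than $rq$ over the field with $2^b\ge D$ elements at $D$ distinct points. This gives $rq$-wise independent uniform integers $U_1,\dots,U_D\in[0,2^b)$ from $rqb$ bits. Let $y_j$ be the Gaussian quantile of $(U_j+U'_j)2^{-b}$, where the $U'_j$ are independent and uniform in $[0,1]$. The $y_j$ are $rq$-wise independent standard Gaussians, so their law has the required moments.

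Setting $U_j'=1/2$ changes $y_j$ by $O(2^{-b/2})$ in mean absolute value. By Lemma 4, $g(z_{iT})$ is $9\beta$-Lipschitz in $\xi$, so for a suitable $b=O(\log N)$ this substitution costs at most $N^{-C}$. The walk now uses
$$\ell rqb=O(\beta^2\log^6N)$$
random bits. We average over all their values.

Next, let $Z(s)$ and $\pi_s$ result from replacing every $b_i$ by $b_i-s$. Then
$$(\ln Z)'(s)=\sum_i\mathbb E_{\pi_s}g(a_i^Tx+b_i-s),\qquad|(\ln Z)''(s)|\le m^2.$$
At $s^*=\max_i|b_i|+\beta^2+\ln(4m/\epsilon)$,
$$1\ge\frac{Z(s^*)}{(2\pi)^{n/2}}\ge1-\sum_ie^{\beta^2/2+b_i-s^*}\ge1-\frac\epsilon4.$$
A Riemann sum for $(\ln Z)'$ over $[0,s^*]$ with $N^{O(1)}$ nodes gives $\ln Z(0)$ with error $\epsilon$. □

The derivatives of $\ln Z$ with respect to the $a_i$ and $b_i$ are bounded by $1+\mathbb E_\pi|x|=N^{O(1)}$. Theorem 3 therefore also applies to real data known to $O(\log N)$ bits of precision.

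## 3 Ellipsoids at a typical point

This section assumes the hypotheses of Theorem 4. For $x\in K$, define
$$W_S(x)=\sum_{i:\,d_i(S)>0}d_i(S)^2\exp\left(-\frac{s_i(x)}{\delta d_i(S)}\right).$$
We make $W_S(x)$ small by enlarging $S$ in stages.

**Lemma 5.** *Let $1\le j\le n$ be an integer. For all $x\in K$ outside a set of volume at most $e^{-2\Lambda j}\operatorname{vol}K$, every $S$ with $|S|\le j$ has a superset $S'$ with*
$$|S'|\le50\Lambda^2j,\qquad W_{S'}(x)\le20\Lambda\frac{\delta n}jW_S(x).$$

*Proof.* Fix $S$, write $P=P_S$ and $d_i=d_i(S)$, and discard the indices with $d_i=0$. We may assume that some remain. Put
$$u_i=\frac{Pa_i}{d_i},\qquad w_i=e^{-s_i(x)/(\delta d_i)},\qquad p_i=\frac{d_i^2w_i}{W_S(x)}.$$
Let $\bar u(x)$ and $\Sigma(x)$ be the mean and covariance of the unit vectors $u_i$ under the probabilities $p_i$. The function $\ln W_S$ is convex, with
$$P\nabla\ln W_S=\bar u/\delta,\qquad P(\nabla^2\ln W_S)P=\Sigma/\delta^2.$$

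Consider the map $x\mapsto x+(j^2/n)\bar u(x)$. It preserves each translate of the range of $P$, and on each it is the identity plus the gradient of a convex function. It is therefore injective. Its Jacobian determinant is $\det(I+\frac{j^2}{\delta n}\Sigma)$. By Lemma 6 below,
$$\int_K\det\Big(I+\frac{j^2}{\delta n}\Sigma(x)\Big)dx\le\operatorname{vol}\Big(K+\frac{j^2}n\operatorname{conv}\{u_i\}\Big)\le e^{2\Lambda j}\operatorname{vol}K.$$
There are at most $(m+1)^j\le e^{\Lambda j}$ sets $S$. By Markov's inequality, outside a set of the stated volume the determinant is at most $e^{5\Lambda j}$ for all of them. Fix such an $x$.

The eigenvalues $\lambda_l$ of $\frac{j^2}{\delta n}\Sigma$ satisfy
$$\sum_l\min(1,\lambda_l)\le2\sum_l\ln(1+\lambda_l)\le10\Lambda j.$$
So at most $10\Lambda j$ of them exceed 1, and the others sum to at most $10\Lambda j$. Consequently
$$H:=\sum_iw_iPa_ia_i^TP=W_S(\Sigma+\bar u\bar u^T)=H_1+H_2,$$
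where $H_1,H_2\succcurlyeq0$, the rank of $H_1$ is at most $J:=11\Lambda j$, and $\operatorname{tr}H_2\le\alpha W_S$ with $\alpha:=10\Lambda\delta n/j\ge1/n$.

We enlarge $S'$ greedily from $S$, keeping the $w_i$ fixed. This is a form of adaptive column selection [9]. Let
$$v_i=P_{S'}a_i,\qquad H'=P_{S'}HP_{S'}=\sum_iw_iv_iv_i^T,\qquad t=\operatorname{tr}H'.$$
If $t>2\alpha W_S$, then $P_{S'}H_1P_{S'}$ has trace at least $t/2$ and rank at most $J$. Hence
$$\sum_iw_iv_i^TH'v_i=\operatorname{tr}(H'^2)\ge\frac{t^2}{4J}=\frac t{4J}\sum_iw_i|v_i|^2.$$
Some nonzero $v_i$ therefore has $v_i^TH'v_i/|v_i|^2\ge t/(4J)$. Adding $i$ to $S'$ lowers $t$ by exactly this quotient.

Initially $t=W_S$, so after at most $4J\ln n+1$ additions we have $t\le2\alpha W_S$. At that point $|S'|\le50\Lambda^2j$. Since $s_i(x)\ge0$ and $d_i(S')\le d_i$, we have $W_{S'}(x)\le\sum_iw_i|v_i|^2=t$. □

The next proof combines Maurey's empirical method [27] with the Gaussian shift argument behind the dual Sudakov inequality [24].

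**Lemma 6.** *If $C$ is the convex hull of at most $m$ unit vectors and $j\ge1$ is an integer, then $\operatorname{vol}(K+\frac{j^2}nC)\le m^{2j}\operatorname{vol}K$.*

*Proof.* A point of $C$ is the mean of a distribution on the given vectors. The average of $j$ independent samples has mean squared distance at most $1/j$ from it. So $\frac{j^2}nC$ is covered by $m^j$ balls of radius $\rho\sqrt j$, where $\rho=j/n$.

Let $c=\sqrt{2\ln4m}$ and $A=\{v:|a_i^Tv|\le c\text{ for all }i\}\subset cK$. The set $A$ is symmetric, and a standard Gaussian $G$ lies in it with probability at least $1/2$. For $|v|\le\sqrt j$, symmetry gives
$$\mathbb P[v+G\in A]=e^{-|v|^2/2}\,\mathbb E[\cosh(v^TG)\mathbf 1_A(G)]\ge\tfrac12e^{-j/2}.$$
Thus every $y\in K+\rho\sqrt jB$ has $\mathbb P[y+\rho G\in(1+\rho c)K]\ge\frac12e^{-j/2}$. The integral of this probability over all $y\in\mathbb R^n$ is $(1+\rho c)^n\operatorname{vol}K$. Therefore
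$$\operatorname{vol}(K+\rho\sqrt jB)\le2e^{j/2+jc}\operatorname{vol}K\le m^j\operatorname{vol}K,$$
because $m>n$ is large. □

*Proof of Theorem 4.* The set where $\min_is_i\ge\eta$ is $(1-\eta)K$, whose volume is at least $(1-\epsilon/2)\operatorname{vol}K$. The exceptional sets of Lemma 5, over all $j$, have total volume at most $\frac\epsilon2\operatorname{vol}K$. Fix $x\in(1-\eta)K$ outside them.

Let $b=\lceil50\Lambda^2\rceil$, $j_t=\lceil\delta n\rceil b^{t+1}$ and $S_0=\emptyset$. Given $S_t$ with $|S_t|\le j_t$, Lemma 5 yields $S_{t+1}$ with
$$|S_{t+1}|\le j_{t+1},\qquad W_{S_{t+1}}\le b^{-t}W_{S_t}.$$
If $j_t>n$, we instead take $n$ independent normals, for which $W=0$. Hence $W_{S_t}\le m\,b^{-t(t-1)/2}$.

This is less than $\eta^2/e$ for some $t=O(\sqrt{\Lambda/\ln\Lambda})$. Then $S=S_t$ has size at most $\delta n\,e^{O(\sqrt{\Lambda\ln\Lambda})}$. If some $i$ had $s_i(x)<\delta d_i(S)$, then $d_i(S)>\eta$, and its term in $W_S$ would exceed $\eta^2/e$. This proves part 1.

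For part 2, let $E=\frac12(\delta^2P_S+\eta^2(I-P_S))$. By part 1, $a_i^TEa_i\le s_i(x)^2$ for all $i$. Let $A$ have rows $a_{i_1}^T,\dots,a_{i_t}^T$. By Gram–Schmidt,
$$\det(AA^T)=\prod_ld_{i_l}(\{i_1,\dots,i_{l-1}\})^2,$$
which is positive because the slacks are. Hadamard's inequality gives
$$\det(AEA^T)\le\prod_ls_{i_l}(x)^2\le(\delta^2/4)^t\det(AA^T).$$
On the other hand, $\eta\le\delta$. The compression of $E$ to the row space of $A$ has all eigenvalues at least $\eta^2/2$, and all but at most $|S|$ of them equal $\delta^2/2$. So
$$\det(AEA^T)\ge(\delta^2/2)^t(\eta/\delta)^{2|S|}\det(AA^T).$$
Comparing the two bounds gives $t\le2|S|\log_2(\delta/\eta)=O(\Lambda|S|)$. The extra factor $O(\Lambda)$ is absorbed in $k^*$. □

## 4 Algorithm

Put $K$ in the position of Fact 1. Set
$$k=\lceil n^{4/5}\rceil,\quad R=\frac nk,\quad\delta=\frac kn,\quad\eta=\frac\epsilon{2n},\quad M=\left\lceil\Big(\frac{mn}\epsilon\Big)^2\right\rceil,\quad\lambda=\ln\frac{Mm}\epsilon.$$

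We describe a partition of unity on $\frac32K$ by means of a random experiment at a point $x$. The algorithm never runs this experiment. It only uses the formulas for its probabilities.

**(a)** Draw a list $\mathcal I=(i_1,\dots,i_k)$ of independent indices, each equal to $i$ with probability $c_i(2-a_i^Tx)/(2n)$. Put $z=-\frac{2n}k\sum_la_{i_l}$.

**(b)** Independently for each coordinate $l$, leave $l$ free with probability $(1-\frac1n)e^{-(x_l-z_l)^2/(2R^2)}$. Otherwise put $l$ in a set $J$.

**(c)** Start with $S=\emptyset$. For $i=1,\dots,m$, let $\sigma_i=\frac\delta{4\lambda}(d_i(S)+\eta)$, using the current $S$. Leave $i$ free with probability $(1+e^{-s_i(x)/\sigma_i})^{-M}$. Otherwise add $i$ to $S$.

Call $\tau=(\mathcal I,J,S)$ the *record*. It determines $z$ and all the $\sigma_i$. Its probability $p_\tau(x)$ is an explicit product of $k+n+m$ factors, and $\sum_\tau p_\tau=1$ on $\frac32K$.

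For any $x\in\mathbb R^n$, let $f_\tau(x)=0$ if $x$ violates a constraint indexed by $\mathcal I$ or $S$. Otherwise let $f_\tau(x)$ be given by the product formula for $p_\tau(x)$. Let
$$F_\tau=\{v:a_i^Tv=0\text{ for }i\text{ in }\mathcal I\text{ or }S,\ \ v_l=0\text{ for }l\in J\}.$$
A record is *short* if $|J|$ and $|S|$ are at most $k^*=k\,e^{C_1\sqrt{\Lambda\ln\Lambda}}$. Fix a rational $\rho$ between $\frac12e^{-C_2\Lambda}$ and $e^{-C_2\Lambda}$. Here $C_1$ and $C_2$ are sufficiently large universal constants.

---

1. For each short record $\tau$, choose a rational orthogonal basis of $F_\tau^\perp$ with lengths in $[\rho/(2n),\rho/n]$. Let $\omega_\tau$ be the volume of a cell of the lattice it generates. Let $G_\tau$ be the set of lattice points of norm at most $2n$.
2. For each $u\in G_\tau$, use Theorem 3 to compute $\int_{F_\tau}f_\tau(u+v)\,dv$ within a factor $e^{\pm\epsilon}$.
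3. Output the resulting estimate of
$$\widehat V=\sum_{\tau\text{ short}}\omega_\tau\sum_{u\in G_\tau}\int_{F_\tau}f_\tau(u+v)\,dv.$$

---

## 5 Analysis

**Lemma 7.** *If $x$ is uniform in $K$, its record is short with probability at least $1-4\epsilon$.*

*Proof.* Fix $x\in K$. By Fact 1, $\mathbb Ez=\sum_ic_ia_ia_i^Tx$, so
$$|\mathbb Ez-x|\le1,\qquad\mathbb E|z-\mathbb Ez|^2\le4n^2/k.\tag{6}$$
Changing one index moves $z$ by at most $4n/k$. By the bounded differences inequality [25], $|z-x|^2=O(\Lambda n^2/k)$ with probability at least $1-\epsilon$. Given such a $z$, the size $|J|$ is a sum of independent indicators with mean at most
$$1+\frac{|x-z|^2}{2R^2}=O(\Lambda k).$$
By Chernoff's bound, $|J|=O(\Lambda k)$ with conditional probability at least $1-\epsilon$.

If $s_i(x)\ge\lambda\sigma_i$, step (c) adds $i$ with probability at most $Me^{-\lambda}=\epsilon/m$. So with probability at least $1-\epsilon$, every added index satisfies $s_i(x)\le\frac\delta4(d_i(S)+\eta)$ at the moment it is added.

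With probability at least $1-\epsilon$, the point $x$ is not exceptional in Theorem 4. Then $\eta\le s_i(x)$, and the last inequality implies $s_i(x)\le\frac\delta3d_i(S)$. Part 2 of that theorem gives $|S|\le k^*$. □

**Lemma 8.** *Each integral in Step 2 can be computed in time $\operatorname{poly}(L)\exp(O((n/k)^4\Lambda^8))$.*

*Proof.* On $u+F_\tau$, the only nonconstant factors of $f_\tau$ are those of the free coordinates and the free constraints. Let the columns of $U$ be an orthonormal basis of $F_\tau$, and substitute $x=u+UU^Tz+RUy$. Then
$$\sum_{l\notin J}(x_l-z_l)^2=|x-z|^2-\sum_{l\in J}(x_l-z_l)^2=R^2|y|^2+\text{const}.$$
So the free coordinates contribute an explicit constant times $e^{-|y|^2/2}$.

A free constraint $i$ contributes $M$ logistic factors with normal $RU^Ta_i/\sigma_i$. The space $F_\tau$ is orthogonal to all normals added to $S$ before $i$. Hence $|U^Ta_i|\le d_i(S\cap\{1,\dots,i-1\})$, and this normal has length at most
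$$\beta:=4\lambda R/\delta=O(\Lambda(n/k)^2).$$
Since $\sigma_i\ge\delta\eta/(4\lambda)$ and $|u|,|z|\le2n$, the offsets are at most $e^{O(\Lambda)}$ in absolute value. So is the number of factors. Apply Theorem 3 with $N=e^{O(\Lambda)}$. □

**Lemma 9.** $e^{-\epsilon}(1-5\epsilon)\operatorname{vol}K\le\widehat V\le(e^{2\epsilon}+\epsilon)\operatorname{vol}K$.

*Proof.* We first bound the Lipschitz constant of $\ln p_\tau$ on $\frac32K$. The logarithm of a factor from (a) is 2-Lipschitz. The logarithm of a factor from (b) is $5n$-Lipschitz, because $|x-z|\le5n$ and the probability of entering $J$ is at least $1/n$.

The logarithm of a factor from (c) is $(M/\sigma_i)$-Lipschitz. For an added index this uses $0\le\frac d{dt}\ln(1-(1+e^t)^{-M})\le1$, which holds because $w\mapsto1-(1+w)^{-M}$ is increasing, concave and zero at $0$.

So $\ln p_\tau$ is $e^{O(\Lambda)}$-Lipschitz. For large $C_2$, a move of length $\rho$ within $\frac32K$ changes $p_\tau$ by a factor $e^{\pm\epsilon}$ at most, and $\rho n\le\epsilon$.

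Let $x^\tau$ be obtained from $x$ by rounding its component in $F_\tau^\perp$ to the nearest lattice point $u_\tau(x)$. Then $|x^\tau-x|\le\rho$, and
$$\widehat V=\int_{\mathbb R^n}\sum_{\tau\text{ short}}f_\tau(x^\tau)\,\mathbf 1[u_\tau(x)\in G_\tau]\,dx.\tag{7}$$
Recall that $B\subset K\subset2nB$.

If $x\in(1-\rho)K$, then $x^\tau\in K$, and the integrand is at least $e^{-\epsilon}\sum_{\tau\text{ short}}p_\tau(x)$. Since $(1-\rho)^n\ge1-\epsilon$, Lemma 7 gives the lower bound.

If $x\in(1+\rho)K$, then $x$ and $x^\tau$ lie in $\frac32K$, and the integrand is at most $e^\epsilon$. These points contribute at most $e^{2\epsilon}\operatorname{vol}K$ to (7).

If $x\notin(1+\rho)K$, then $x^\tau\notin K$. Either $f_\tau(x^\tau)=0$, or a free constraint is violated and contributes a factor of at most $2^{-M}$. The factors from (a) are at most $2n$ each. The cells around $G_\tau$ have total volume at most $(6n)^{\dim F_\tau^\perp}$. The Gaussian factor has integral at most $(6n)^{\dim F_\tau}$ over each translate of $F_\tau$. All other factors are at most 1. Summing over records, these points contribute at most
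$$m^k2^{n+m}(2n)^k(6n)^n2^{-M}\le\epsilon n^{-n}\le\epsilon\operatorname{vol}K.\qquad\square$$

*Proof of Theorem 1.* Run the algorithm with $\epsilon/10$ in place of $\epsilon$, and correct for the determinant of the map in Fact 1. By Lemma 9, the output has the required accuracy.

There are $\exp(O(\Lambda k^*))$ short records. For each, $\dim F_\tau^\perp\le3k^*$, so $|G_\tau|\le\exp(O(\Lambda k^*))$. Since $(n/k)^4\le k$, Lemma 8 bounds the total time by
$$\operatorname{poly}(L)\exp\left(O(\Lambda k^*+\Lambda^8k)\right)=\operatorname{poly}(L)\exp\left(n^{4/5}e^{O(\sqrt{\Lambda\ln\Lambda})}\right).\qquad\square$$

*Proof of Theorem 2.* Use the position of Fact 1, with the given $k$. Now put $R=n/k$, $M=n^2$ and $\sigma=k/(2n\ln(Mm))$, and define
$$f(x)=\prod_i\left(1+e^{-s_i(x)/\sigma}\right)^{-M},\qquad\Psi(z)=\ln\int f(x)e^{-|x-z|^2/(2R^2)}dx.$$
Outside $K$ we have $f\le2^{-M}$. So for every $z$,
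$$e^{\Psi(z)}\le\operatorname{vol}K+2^{-M}(3n)^n\le2\operatorname{vol}K.$$

On $K'=(1-\frac k{2n})K$ we have $f\ge1/e$, and $\operatorname{vol}K'\ge e^{-k}\operatorname{vol}K$. By (6), which holds for every $k$, the set $K$ is covered by $m^k$ balls of radius $3n/\sqrt k$ with centers in $2nB$. One of them contains at least an $m^{-k}$ fraction of $K'$. At its center,
$$\Psi(z)\ge\ln\operatorname{vol}K-k-k\ln m-1-\tfrac92k.$$
Thus $\max_{2nB}\Psi$ is within $O(k\log m)$ of $\ln\operatorname{vol}K$.

The function $\Psi$ is concave by Prékopa's theorem [17], and $\nabla^2\Psi\succcurlyeq-I/R^2\succcurlyeq-I$. Projected gradient ascent on $2nB$ therefore comes within 1 of the maximum in $O(n^2)$ steps. Its iteration map is 1-Lipschitz, so gradients with inverse polynomial error suffice.

Finite differences supply these gradients from values of $\Psi$ with inverse polynomial error. Theorem 3 computes such values with $\beta=R/\sigma=O((n/k)^2\log m)$ and $N=m^{O(1)}$. This proves the first claim.

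For the second, take $k=\lfloor c\,\epsilon n/\log m\rfloor$ with a small universal $c$. If this is zero, then $n=O(\epsilon^{-1}\log m)$, and exact computation is already within the stated time. □
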